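# How Many Velocity Links Do Identical Agents Need in Order to Flock?

Claude

*Autonomous unpublished manuscript*

**Abstract**— Shi, Wang and Chu proved that point masses coupled by attractive/repulsive pair potentials flock when their velocity graph is weight balanced and weakly connected. We study how far connectivity can be relaxed for $N$ identical agents in $\mathbb R^n$, when flocking is required from every collision-free initial state. For $n\ge6$, connectivity is necessary, whatever the potential and the weights. Every design needs at least $N-\log_2(N+1)$ velocity links when $n=5$, and at least $2N/3-1$ when $n=3$. Conversely, take almost any small perturbation of the potential $a\ln r^2+b/r^2$ in an explicit family depending on $N$. Then one link suffices in the plane, and at most $184N/185$ links suffice in three dimensions. For sufficiently large $N$, some disconnected graph suffices in dimensions four and five. Hence, for large groups, six is exactly the dimension from which connectivity cannot be dropped.

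**Keywords**— Flocking, multi-agent systems, velocity graph, lower bounds, relative equilibria, stress matrices.

## 1 Introduction

A flock needs rules that keep its members together, keep them apart, and match their velocities [2]. In control design, the first two rules are usually realized by a pair potential, and the third by feedback of relative velocities along a graph. Tanner *et al.* [3] proved that such laws generate flocking on connected undirected graphs, and Olfati-Saber [4] developed a general design framework. Shi, Wang and Chu [1] used two separate graphs. In their model every pair of agents interacts through the potential, while velocities are sensed along a weighted digraph. They obtained flocking from every collision-free state in $\mathbb R^n$ when this digraph is weight balanced and weakly connected.

Since the potential already couples all agents, it is not clear that the velocity graph must be connected too. A few links might drain the energy of the whole group. For linear couplings this effect is well understood. Goldin *et al.* [5] obtained consensus of double integrators over disconnected position and velocity graphs. Tuna [6] and Koerts *et al.* [7] gave convergence criteria for partially damped linear networks. For nonlinear flocks, Shvydkoy [8] studied alignment from generic initial data when communication degenerates with distance. To our knowledge, the number of fixed velocity links needed in the model of [1], with a freely designed potential, has not been studied.

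In this paper we treat that question for identical agents, meaning equal masses and one common pair potential. Let $\ell_n(N)$ be the least number of links for which some potential and some weights give flocking from every collision-free state. We prove the following bounds.

| Dimension | Lower bound on $\ell_n(N)$ | Upper bound on $\ell_n(N)$ |
|---|---|---|
| $n=1,2$ | $1$ | $1$ |
| $n=3$ | $2N/3-1$ | $184N/185$ |
| $n=4$ | $2N/3-1$ | $N-2$, for large $N$ |
| $n=5$ | $N-\log_2(N+1)$ | $N-2$, for large $N$ |
| $n\ge 6$ | $N-1$ | $N-1$ |

The lower bounds come from rotating formations that the velocity sensors cannot detect. We construct them with the amended potential [9] and the principle of symmetric criticality [10].

The upper bounds must exclude all undetected motions. We first show that these are rigid for a generic potential. This step uses the jet transversality method of Aeyels [11] and of Schmah and Stoica [12]. The analogous question for the Newtonian potential was posed by Moeckel [13].

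The main difficulty is to exclude the rigid motions. A common potential cannot be perturbed independently on two pairs at the same distance. Nor may we assume that equal distances come from symmetry, since Cohn *et al.* [14] found asymmetric spherical configurations that are in equilibrium for every force law. We overcome this with a rank bound that is independent of $N$. Its proof uses stress matrices, a standard tool of rigidity theory [15].

Section 2 states the problem, and Section 3 proves the bounds. Section 4 gives an explicit example, and Section 5 concludes. The Appendix lists the facts on semialgebraic sets that we use.

## 2 Problem Formulation

Consider $N\ge2$ agents with positions $x^i\in\mathbb R^n$, and write $s_{ij}=\|x^i-x^j\|^2$. The closed loop is

$$\dot x^i=v^i,\qquad \dot v^i=-\sum_j w_{ij}(v^i-v^j)-\nabla_{x^i}U,\qquad U=\sum_{i<j}V(s_{ij}), \tag{1}$$

where $W=[w_{ij}]$ is nonnegative with zero diagonal. For a common potential, (1) is the control law (6) of [1] with equal masses, after rescaling $W$ and $V$. It is also the mass-scaled law (15) of [1] with arbitrary masses.

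**Definition 1**: (Potential) A potential is a nonnegative $C^2$ function $V$ on $(0,\infty)$ that has a unique minimizer and tends to infinity at $0$ and at $\infty$.

**Definition 2**: (Links and components) A link is an unordered pair $\{i,j\}$ with $w_{ij}+w_{ji}>0$. The components are those of the graph of links, and $c$ denotes their number. The matrix $W$ is weight balanced if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$.

**Definition 3**: (Flocking) The pair $(W,V)$ generates flocking in $\mathbb R^n$ if, from every collision-free initial state, the solution exists for all $t\geq0$ and $v^i-v^j\to0$ for all $i,j$. The least number of links among all such pairs, balanced or not, is $\ell_n(N)$.

Theorem 1 of [1] gives $\ell_n(N)\le N-1$. Coordinate subspaces are invariant, so flocking in $\mathbb R^n$ implies flocking in all lower dimensions.

We regard a configuration $x$ as an $N\times n$ matrix with rows $x^i$, and call it centered if $\sum_ix^i=0$. Without alignment, (1) becomes

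$$\ddot x=-\nabla U(x). \tag{2}$$

**Definition 4**: (Hidden motion) A hidden motion is a centered solution of (2), defined for all $t\in\mathbb R$, along which agents of the same component always have equal velocities.

The alignment term vanishes along a hidden motion, so the motion also solves (1).

## 3 Main Results

### 3.1 Lower Bounds

We begin with a way of producing hidden motions for every potential.

**Lemma 1**: Let a finite group $\Gamma$ permute the agents and act orthogonally on $\mathbb R\times\mathbb R^{n-2}$, preserving both factors. Let $\mathcal X$ be the space of centered configurations $\bar x^i=(y^i,z^i)$ with $\bar x^{\gamma i}=\gamma\bar x^i$ for all $\gamma\in\Gamma$. Suppose that

i) in every member of $\mathcal X$, $y$ is constant on each component;

ii) some collision-free member of $\mathcal X$ has $y\ne0$.

Then, for every potential, there is a periodic hidden motion along which $\max_{i,j}\|v^i-v^j\|$ is a positive constant.

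**Proof**: Put $I=\sum_i(y^i)^2$, and consider $U+1/I$ on the collision-free members of $\mathcal X$ with $I>0$. Its sublevel sets are compact, so it has a minimizer.

The function is $\Gamma$-invariant, so its full gradient $\nabla U-2I^{-2}(y,0)$ at the minimizer is fixed by $\Gamma$. The rows of this gradient sum to zero. Hence it belongs to $\mathcal X$. It is also orthogonal to $\mathcal X$, so it vanishes.

With $\omega^2=2/I^2$, the motion

$$x^i(t)=(y^i\cos\omega t,\ y^i\sin\omega t,\ z^i)$$

therefore solves (2), and $\|v^i-v^j\|=\omega|y^i-y^j|$. It is hidden by i). The $y^i$ are not all equal, since $y$ is centered and nonzero. $\square$

**Theorem 1**: Suppose that $(W,V)$ generates flocking in $\mathbb R^n$.

(a) If $n\ge3$, at most one component has one agent and at most one has two. Hence $c\le N/3+1$.

(b) If $n\ge4$, no two components have a common size that divides $N$. Hence $c\le K+N/(K+1)$ whenever $1,\dots,K$ all divide $N$.

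(c) If $n\ge5$, different unions of components have different sizes. Hence $c\le\log_2(N+1)$.

(d) If $n\ge6$, the velocity graph is weakly connected.

**Proof**: Let $B$ and $B'$ be disjoint unions of components of the same size $k\geq 1$. Suppose that the cyclic group $\mathbb Z_k$ acts orthogonally on $\mathbb R^{n-2}$, with an orbit $O$ of size $k$ and an invariant set $O'$ of size $N-2k$. Place $B$, $B'$ and the remaining agents at the points of

$$\{1\}\times O,\qquad \{-1\}\times O,\qquad \{0\}\times O',$$

respectively. Let $\Gamma=\mathbb Z_2\times\mathbb Z_k$, where $\mathbb Z_2$ changes the sign of $y$, and let $\Gamma$ permute the agents as it permutes these points.

In every member of $\mathcal X$, $y$ is constant on $B$, constant on $B'$, and zero elsewhere. Centering the displayed configuration gives condition ii). Thus Lemma 1 contradicts flocking.

Such an action exists in each of the following cases.

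- For $n\ge3$ and $k\le2$, use the trivial action or the sign change on a line.
- For $n\ge4$ and $k\mid N$, rotate a plane and take concentric regular $k$-gons.
- For $n\ge5$ and any $k$, rotate a plane and put $O'$ on a fixed line orthogonal to it.

The first case gives $N\ge3c-3$, which proves (a). The second leaves at most $K$ components of size at most $K$, which proves (b).

If two different unions have equal size, deleting their common components leaves disjoint nonempty unions of equal size. So, by the third case, the $2^c$ unions have distinct sizes in $\{0,\dots,N\}$. This proves (c).

For (d), suppose that the agents split into two nonempty unions of components, of sizes $k$ and $l$. In $\mathbb R\times\mathbb C\times\mathbb C\subset\mathbb R\times\mathbb R^{n-2}$, place the first group at the points $(l,\zeta,0)$ with $\zeta^k=1$. Place the second at the points $(-k,0,\zeta)$ with $\zeta^l=1$, and center the configuration. The group $\mathbb Z_k\times\mathbb Z_l$ rotates the two complex factors, fixes $y$, and is transitive on each group of agents. Lemma 1 again contradicts flocking. $\square$

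**Remark 1**: The proof uses only that the alignment force vanishes when linked agents have equal velocities. It therefore also covers nonlinear and state-dependent alignment on fixed links. The initial states it produces are special, and we do not claim that flocking fails on a set of positive measure.

### 3.2 Flocking with Disconnected Graphs

Fix $a,b>0$, put $D=5N^3$, and consider

$$V_\theta(s)=a\ln s+\frac bs+\sum_{m=1}^D\frac{\theta_m}{(1+s)^m},\qquad\theta\in\mathbb R^D. \tag{3}$$

Here $V_0$ is the example given in [1]. For $\theta$ in a small open ball $\Theta$ about $0$, the function $s^2V_\theta'(s)$ has derivative at least $a/2$ and increases from $-b$ to $\infty$. Thus $V_\theta$ is a potential after a constant is added.

The perturbation of $V'$ equals $(1+s)^{-D-1}$ times an arbitrary polynomial of degree less than $D$. Since $D\ge(10N+1)\binom N2$, Hermite interpolation gives the following property.

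**Interpolation Property**: At any set of at most $\binom N2$ distinct positive numbers, the values of $V_\theta',\dots,V_\theta^{(10N+1)}$ form a surjective affine function of $\theta\in\mathbb R^D$.

Let $\mathcal H$ be the space of symmetric $N\times N$ matrices with zero diagonal. All matrix spaces carry the Frobenius inner product. For $g\in\mathcal H$, put

$$\Delta_g=\operatorname{diag}(g\mathbf 1),\qquad L_g=\Delta_g-g.$$

Then $\nabla U=2L_fx$, where $f\in\mathcal H$ has entries $f_{ij}=V'(s_{ij})$ for $i\ne j$.

#### 3.2.1 Rigidity of Hidden Motions

**Lemma 2**: For almost every $\theta$ and all $n\le5$, a solution of (2) with $V=V_\theta$ that has one constant mutual distance has all mutual distances constant.

**Proof**: It suffices to take $n=5$. Put $K=10N+1$. Let $H_{ij}(x,v,\theta)\in\mathbb R^K$ list the time derivatives of $s_{ij}$ of orders $2,\dots,K+1$ along the solution through $(x,v)$. The zeros of $H_{ij}$ at which $\partial_\theta H_{ij}$ has rank $K$ form a manifold of dimension $10N+D-K=D-1$. Its projection to $\mathbb R^D$ has measure zero. We show that any solution violating the lemma yields such a zero.

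Among the pairs of agents, some pair of constant length shares an agent with a pair of nonconstant length. So we may choose $i,j$ with $s_{ij}$ constant and with one of the functions

$$s_{ik},\ s_{jk}\qquad(k\ne i,j) \tag{4}$$

nonconstant. Let $\sigma$ range over the distinct functions of time among all squared distances. From (2),

$$\ddot s_{ij}=2\|v^i-v^j\|^2-2\sum_\sigma V'(\sigma)\gamma_\sigma, \tag{5}$$

where

$$\gamma_\sigma=\sum_{k:\,s_{ik}\equiv\sigma}(s_{ij}+\sigma-s_{jk})+\sum_{k:\,s_{jk}\equiv\sigma}(s_{ij}+\sigma-s_{ik}).$$

After reversing time if necessary, one of the functions (4) has positive derivative at some $t_0$. Among the functions (4), choose $\sigma$ to maximize $(\dot\sigma(t_0),\sigma(t_0))$ lexicographically.

Every term of $\gamma_\sigma$ then has nonnegative derivative at $t_0$. If all these derivatives vanish, the choice of $\sigma$ makes every term at least $s_{ij}>0$ at $t_0$. In either case $\gamma_\sigma\not\equiv0$. By analyticity, there is a time $t_1$ at which $\gamma_\sigma\dot\sigma\ne0$ and distinct distance functions take distinct values.

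Fix the state at $t_1$. By (5), the derivative $s_{ij}^{(m+1)}$ depends on $\theta$ only through $V',\dots,V^{(m)}$ at the current squared distances. The coefficient of $V^{(m)}(\sigma(t_1))$ in it is $-2\gamma_\sigma\dot\sigma^{m-1}\ne0$. Thus the Jacobian of $H_{ij}$ with respect to the values of $V',\dots,V^{(K)}$ at $\sigma(t_1)$ is triangular and invertible. By the Interpolation Property, $\partial_\theta H_{ij}$ has rank $K$. Finally, $H_{ij}=0$ because $s_{ij}$ is constant. $\square$

The next lemma adapts the description of rigid motions by Albouy and Chenciner [16].

**Lemma 3**: Suppose that a hidden motion has constant distances and is not at rest. Then $n\ge2$ and $c\ge2$. If moreover $n\le3$ or $c=2$, there are orthonormal coordinates in which $x(0)=(y,z)$, where $y\in\mathbb R^{N\times2}$ is nonzero and constant on each component, and

$$L_f\,(y,z)\in\mathbb R\,(y,0). \tag{6}$$

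**Proof**: The matrix $L_f$ is constant and $x(t)$ is bounded. Hence

$$x(t)=x_0+\sum_{\lambda>0}\left(C_\lambda e^{\mathrm i\sqrt{2\lambda}\,t}+\overline{C}_\lambda e^{-\mathrm i\sqrt{2\lambda}\,t}\right),\qquad L_fx_0=0,\quad L_fC_\lambda=\lambda C_\lambda .$$

The Gram matrix $xx^T$ is constant. Multiply it on both sides by spectral projections of $L_f$ and compare frequencies. This gives

$$x_0C_\lambda^T=0,\qquad C_\lambda C_\mu^T=0\ \text{ for all }\lambda,\mu,\qquad C_\lambda\overline{C}_\mu^{\,T}=0\ \text{ for }\lambda\ne\mu .$$

Put $R=\sum_\lambda\operatorname{rank}C_\lambda\geq1$. The row spaces of the $C_\lambda$ are mutually orthogonal, and their sum is isotropic for the bilinear dot product on $\mathbb C^n$. Thus $R\le n/2$. The column spaces are also mutually orthogonal, and consist of zero-sum vectors that are constant on components. Thus $R\le c-1$.

If $n\le3$ or $c=2$, then $R=1$. The rows of the only nonzero matrix $C=C_\lambda$ are multiples of one isotropic vector. The real and imaginary parts of this vector span a plane orthogonal to the rows of $x_0$. Take this plane as the first two coordinates. Then $(y,0)=C+\overline C\neq0$ and $(0,z)=x_0$, which gives (6). $\square$

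#### 3.2.2 A Rank Bound

For a collision-free configuration $x$, define

$$\mathcal C(x)=\{g\in\mathcal H:\ g_{ij}=g_{kl}\text{ whenever }s_{ij}=s_{kl}\},\qquad \mathcal F(x)=\{L_gx:\ g\in\mathcal C(x)\}.$$

Thus $\mathcal F(x)$ is the space of forces that a common pair interaction can produce at $x$.

For $\xi,\eta\in\mathbb R^{N\times n}$, define $[\xi,\eta]\in\mathcal H$ by $[\xi,\eta]_{ij}=(\xi^i-\xi^j)\cdot(\eta^i-\eta^j)$. With $\alpha_i=\xi^i\cdot\eta^i$, we have

$$[\xi,\eta]=\alpha\mathbf 1^T+\mathbf 1\alpha^T-\xi\eta^T-\eta\xi^T,\qquad \langle g,[\xi,\eta]\rangle=2\langle L_g\xi,\eta\rangle. \tag{7}$$

**Definition 5**: (Profile) The profile of agent $i$ in the direction $e\in\mathbb R^n$ is the signed measure

$$p_i=\sum_{j\ne i}e\cdot(x^i-x^j)\,\delta_{s_{ij}}.$$

Integrating a function of the squared distance against $p_i$ gives the corresponding $e\cdot(L_gx)^i$. Since row rank equals column rank, every set $B$ of agents satisfies

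$$\dim\operatorname{span}\{p_i:i\in B\}=\dim\{(e\cdot\phi^i)_{i\in B}:\ \phi\in\mathcal F(x)\}. \tag{8}$$

Put

$$q=1+\tfrac12n(n-1),\qquad r_n=2+(q+2)n+(q+4)n^2 .$$

In particular, $r_3=92$ and $r_5=442$.

**Lemma 4**: Let $S$ be a smooth manifold of centered collision-free configurations. Suppose that $\mathcal C(x)$, $\dim\mathcal F(x)$, and the rank of the differential of $x\mapsto[x,x]$ on $S$ are constant, and that

$$\dim\mathcal F(x)\le\dim S+1.$$

Let $B$ and $e$ be such that, at every $x\in S$, the numbers $e\cdot x^i$ with $i\in B$ are equal. Then, at every $x\in S$, the profiles $p_i$ with $i\in B$ span a space of dimension at most $r_n$.

**Proof**: Fix $x\in S$, and let $T$ be the tangent space of $S$ at $x$. We will find a diagonal matrix that maps a subspace of $T$ onto a subspace of $\mathcal F$ of bounded codimension.

Let $\mathcal I=\{[x,\eta]:\eta\in\mathbb R^{N\times n}\}$. By (7), $\mathcal I^\perp=\{g\in\mathcal H:L_gx=0\}$, which is the space of self-stresses of $x$. Let $\pi$ be the orthogonal projection of $\mathcal H$ onto $\mathcal I^\perp$.

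*Step 1: Self-stresses arising from $T$.* Along any curve in $S$ we have $[x(t),x(t)]\in\mathcal C$. Differentiating once and twice gives

$$[x,\xi]\in\mathcal C,\qquad \pi[\xi,\xi]\in\pi\mathcal C\qquad(\xi\in T).$$

The fibers of $x\mapsto[x,x]$ on $S$ lie in orbits of $O(n)$. By the constant rank theorem, $\dim[x,T]\ge\dim T-(q-1)$. The codimension of $\mathcal C\cap\mathcal I^\perp$ in $\pi\mathcal C$ is therefore

$$\big(\dim\mathcal C-\dim(\mathcal C\cap\mathcal I)\big)-\big(\dim\mathcal C-\dim\mathcal F\big)\le\dim\mathcal F-\dim[x,T]\le q.$$

Let $\mathcal L'=\operatorname{span}\{\pi[\xi,\xi]:\xi\in T\}$ and $\mathcal L=\mathcal L'\cap\mathcal C$. It follows that $\mathcal L$ has codimension at most $q$ in $\mathcal L'$.

*Step 2: A self-stress of bounded rank.* Choose a complement of $\mathcal L$ in $\mathcal L'$ spanned by at most $q$ of the generators. Let $g(\xi)$ be the projection of $\pi[\xi,\xi]$ to $\mathcal L$ along this complement. The map $\xi\mapsto g(\xi)$ is quadratic, and its values span $\mathcal L$. Put

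$$Z=\{i:\ (\Delta_h)_{ii}=0\text{ for all }h\in\mathcal L\}.$$

For $i\notin Z$, the polynomial $\xi\mapsto(\Delta_{g(\xi)})_{ii}$ is nonzero. Choose $\xi$ at which none of these polynomials vanishes, and set $g=g(\xi)$. Then the diagonal of $\Delta_g$ vanishes exactly on $Z$.

The matrix $g$ is a combination of at most $q+1$ matrices $[\zeta,\zeta]$ and one matrix $[x,\eta]$. By (7),

$$\operatorname{rank}g\le2+(q+3)n. \tag{9}$$

*Step 3: The kernel of $\Delta_g$ on $T$.* This kernel $T_Z$ consists of the tangent vectors whose rows vanish outside $Z$. We claim that

$$\dim T_Z\le n^2+nq. \tag{10}$$

Otherwise, the subspace $\{\xi\in T_Z:x^T\xi=0\}$ has dimension greater than $nq$. Making one row vanish imposes at most $n$ conditions. So we can successively choose vectors $\xi_0,\dots,\xi_q$ in this subspace, and agents $i_0,\dots,i_q$, such that row $i_\nu$ is nonzero in $\xi_\nu$ and zero in all later vectors.

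By Step 1, there are numbers $\kappa_\nu$, not all zero, with

$$h=\sum_\nu\kappa_\nu\,\pi[\xi_\nu,\xi_\nu]\in\mathcal L.$$

Put $Y=\sum_\nu\kappa_\nu\xi_\nu\xi_\nu^T$. If $\nu$ is the first index with $\kappa_\nu\ne0$, then $Y_{i_\nu i_\nu}\ne0$.

Let $Q$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of $\mathbf 1$ and the columns of $x$. Tangent vectors are centered, so $Q\xi_\nu=\xi_\nu$. Hence (7) gives $QhQ=-2Y$. Since $h$ is a self-stress, $L_h=QL_hQ$.

We also have $\langle\Delta_h,h\rangle=0$, because $h$ has zero diagonal. Likewise $\langle\Delta_h,Y\rangle=0$, because $\Delta_h$ vanishes on $Z$ and the diagonal of $Y$ vanishes outside $Z$. Therefore

$$\|h\|^2=-\langle L_h,h\rangle=-\langle L_h,QhQ\rangle=\langle h,QhQ\rangle=\|QhQ\|^2.$$

The map $h\mapsto QhQ$ is an orthogonal projection on the space of all $N\times N$ matrices. Thus $h=QhQ=-2Y$. But $h$ has zero diagonal and $Y$ does not. This proves (10).

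*Step 4: Comparison of $T$ and $\mathcal F$.* Take a curve $x(t)$ in $S$ through $x$ with velocity $\xi$. The maps $h\mapsto L_hx(t)$ on $\mathcal C$ have constant rank. So $g$ extends to a smooth family $g_t\in\mathcal C$ with $L_{g_t}x(t)=0$. Differentiation gives $L_g\xi=-L_{\dot g_0}x\in\mathcal F$.

Let $T'=\{\xi\in T:g\xi=0\}$. Then $\Delta_gT'=L_gT'\subset\mathcal F$. By (9) and (10), the codimension of $\Delta_gT'$ in $\mathcal F$ is at most

$$1+n\big(2+(q+3)n\big)+n^2+nq=r_n-1.$$

For $\xi\in T$, the numbers $e\cdot\xi^i$ with $i\in B$ are equal. Hence the map $\phi\mapsto(e\cdot\phi^i)_{i\in B}$ sends $\Delta_gT'$ into the span of the single vector $((\Delta_g)_{ii})_{i\in B}$. The conclusion follows from (8). $\square$

**Proposition 1**: For almost every $\theta$, the following holds for $n\in\{3,5\}$ and every partition of the agents into components. Let $x=(y,z)$ be a centered collision-free solution of (6) with $V=V_\theta$, and let $y$ be constant on each component. Then, in every direction $e\in\mathbb R^2\times\{0\}$, the profiles of each component span a space of dimension at most $r_n$.

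**Proof**: Fix $n$ and the partition. The centered collision-free configurations with $y$ constant on components form a semialgebraic set. By the Appendix, it is a finite union of semialgebraic manifolds $S$ with the three constancy properties of Lemma 4. That lemma gives the conclusion on each $S$ with $\dim\mathcal F\le\dim S+1$.

Now let $\dim\mathcal F\ge\dim S+2$. For $x\in S$, the affine map $\theta\mapsto L_fx$ is onto $\mathcal F(x)$ by the Interpolation Property. So the parameters satisfying (6) form either the empty set or an affine space of codimension at least $\dim\mathcal F-1$. The semialgebraic set of all such pairs $(x,\theta)$ thus has dimension at most

$$\dim S+D-\dim\mathcal F+1\le D-1.$$

Its projection to $\mathbb R^D$ has measure zero. We discard these finitely many projections. $\square$

#### 3.2.3 Stability Analysis

**Theorem 2**: For almost every $\theta\in\Theta$, the pair $(W,V_\theta)$ generates flocking in $\mathbb R^n$ for every weight balanced $W$ that satisfies one of the following conditions.

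(a) $n\le2$, and there is at least one link.

(b) $n=3$, and all components, with at most one exception, have at least $185$ agents.

(c) $n\le5$, and there are exactly two components, of sizes $k\ge885$ and $l>2(442k)^3$.

In each case, all distances stay bounded and bounded away from zero, and $\nabla U\to0$. Every velocity tends to the average of the initial velocities.

**Proof**: Take $\theta$ as in Lemma 2 and Proposition 1. Weight balance makes the average velocity constant, so we may work in the frame of the center of mass. As in [1], the energy $J=U+\frac12\sum_i\|v^i\|^2$ has compact sublevel sets, and

$$\dot J=-\frac12\sum_{i,j}w_{ij}\|v^i-v^j\|^2.$$

This gives global existence and the bounds on distances. By LaSalle's invariance principle [17], the limit set of each solution consists of hidden motions. It remains to prove that every hidden motion is at rest.

Suppose that one is not. Each condition provides a link, and the length of a link is constant along a hidden motion. By Lemma 2, all distances are constant. Lemma 3 then gives a configuration $(y,z)$ satisfying (6), with $y\neq0$ constant on components.

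(a) Here $n=2$ and there is no $z$ coordinate. Linked agents therefore coincide, which is impossible.

(b) Choose $e$ in the $y$-plane so that the numbers $e\cdot y^i$ are not all equal. Their maximum and minimum are attained on different components. Replacing $e$ by $-e$ if necessary, we may assume that the maximum is attained on a component $B$ with at least $185$ agents. Write $y^B$ for the value of $y$ on $B$.

The profiles $p_i$ with $i\in B$ are positive measures. The largest point in the support of $p_i$ is $\psi(z^i)$, where

$$\psi(z)=\max_{j:\ e\cdot y^j<e\cdot y^B}\left(\|y^B-y^j\|^2+\|z-z^j\|^2\right).$$

The function $\psi$ is strictly convex, so it takes each value at most twice on a line. The points $z^i$ with $i\in B$ are distinct points of a line. Measures with different largest support points are linearly independent. Hence these profiles span at least $93>r_3$ dimensions, contrary to Proposition 1.

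(c) It suffices to take $n=5$, so that $z^i\in\mathbb R^3$. Let $B$ and $B'$ be the components of sizes $k$ and $l$, and put $e=y^B-y^{B'}\neq0$. If the points $z^i$ with $i\in B$ were collinear, the argument in (b) would give $443>r_5$ independent profiles. So three of these points are not collinear.

For $j\in B'$, the profile $p_j$ is a nonzero multiple of $\sum_{i\in B}\delta_{s_{ij}}$. By Proposition 1, at most $442$ of these profiles span all of them. Each has at most $k$ support points, so at most $442k$ different distances occur between $B$ and $B'$.

For such pairs, $s_{ij}=\|e\|^2+\|z^i-z^j\|^2$. At most two points of $\mathbb R^3$ have prescribed distances from three noncollinear points. Hence $l\le2(442k)^3$, a contradiction. $\square$

**Remark 2**: Theorem 2 gives convergence to the set of critical configurations of $U$, which need not be global minima. It gives no rate, and it does not decide the case $\theta=0$.

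### 3.3 The Number of Links

**Theorem 3**: For every $N\ge2$,

$$\ell_1(N)=\ell_2(N)=1,\qquad \frac{2N}3-1\le\ell_3(N)\le\frac{184N}{185},$$

$$\ell_5(N)\ge N-\log_2(N+1),\qquad \ell_n(N)=N-1\quad(n\ge6).$$

Moreover, $\ell_3(N)\le\ell_4(N)\le\ell_5(N)$, and $\ell_5(N)\le N-2$ for $N\ge2\cdot10^{17}$.

**Proof**: A graph with $c$ components has at least $N-c$ links, so the lower bounds for $n\geq3$ follow from Theorem 1. With no links, the flow in the frame of the center of mass preserves volume and the compact sublevel sets of $J$. Poincaré recurrence then rules out flocking. Monotonicity in $n$ and the bound $\ell_n(N)\le N-1$ were noted in Section 2.

For the other upper bounds, use a forest with symmetric weights, which is weight balanced. Theorem 2(a) allows a single link. Theorem 2(b) allows $\lceil N/185\rceil$ trees. Theorem 2(c) allows two trees, of sizes $885$ and $N-885$, since $2(442\cdot885)^3<1.2\cdot10^{17}$. $\square$

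**Remark 3**: By Theorem 1(b), $\ell_4(N)/N\to1$ along the sequence $N=\operatorname{lcm}(1,\dots,K)$. Thus three is the largest dimension in which a fixed positive fraction of the $N-1$ links can be saved for all large $N$.

## 4 An Example

We illustrate Theorem 1 with the potential used in the simulations of [1], namely $V(s)=\frac12\ln s+\frac5{2s}$. Its derivative is $(s-5)/(2s^2)$, so

$$V'(25/6)=-\tfrac3{125},\qquad V'(25/3)=V'(25/2)=\tfrac3{125}.$$

Take four agents in $\mathbb R^3$, with the links $\{1,2\}$ and $\{3,4\}$ and arbitrary weights on them. Let $y^2=25/12$, $z^2=25/24$ and $\omega^2=24/125$, and set

$$x^{1,2}=(y\cos\omega t,\ y\sin\omega t,\ \pm z),\qquad x^{3,4}=(-y\cos\omega t,\ -y\sin\omega t,\ \pm z).$$

The agents form a rectangle with squared sides $25/6$ and $25/3$ and squared diagonal $25/2$. The axial forces cancel. The inward force on each agent is $4y\big(V'(25/3)+V'(25/2)\big)=\omega^2y$. Hence this is an exact solution of (1). Both links measure zero relative velocity at all times, while the two pairs keep the relative speed $\sqrt{8/5}$.

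## 5 Conclusions

We have measured how far the connectivity assumption of [1] can be relaxed for identical agents, when flocking is required from all collision-free states. In dimension six and above it cannot be relaxed for any potential. In lower dimensions it can, for suitable potentials and sufficiently large groups. The required number of links jumps from one in the plane to a linear number in three dimensions.

We have not optimized the constants $185$ and $2\cdot10^{17}$. The best linear constant in three dimensions remains open. So does the number of components allowed in five dimensions, which for large $N$ lies between $2$ and $\log_2(N+1)$.

## 6 Appendix: Semialgebraic Preliminaries

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. We use the following standard facts [18].

1. Every semialgebraic set is a finite disjoint union of connected analytic semialgebraic manifolds.
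2. A projection of a semialgebraic set is semialgebraic and has no larger dimension. If all fibers have dimension at most $d$, the dimension of the set exceeds that of its image by at most $d$.
3. A semialgebraic subset of $\mathbb R^D$ of dimension less than $D$ has measure zero.

To obtain the manifolds in Proposition 1, first split the configurations according to $\mathcal C(x)$ and $\dim\mathcal F(x)$. These are finitely many semialgebraic conditions. Next apply fact 1. On each resulting manifold, the differential of $x\mapsto[x,x]$ has its maximal rank outside a relatively closed semialgebraic subset of smaller dimension. Remove this subset and decompose it in the same way. The process ends because the dimension decreases at each stage.
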